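# Reconstruction of Signals with Overlapping Blocks using Block RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

The block restricted isometry property (Block RIP) guarantees efficient reconstruction of block sparse signals when the blocks are disjoint. When they overlap, projection onto the signal model is NP-hard, and the known general guarantees lose a logarithmic factor that can cancel the benefit of the block structure. We remove this loss. For an arbitrary family of blocks, every signal supported on $K$ blocks can be recovered exactly and stably in polynomial time if the Block RIP of order $2K$ holds with constant $1/4$. Hence, for every family, an efficient algorithm needs only a constant factor more measurements than any stable method. A greedy version works for exponentially large families, and shows that the tail approximation oracle of model-based compressed sensing is unnecessary. The main idea is to select blocks with fractional weights and never round them. We also prove that no fixed convex penalty has a comparable Block RIP guarantee.

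## I. Introduction

Compressed sensing reconstructs a signal $\mathbf x\in\mathbb R^N$ from $\mathbf y=\mathbf{Dx}$, where $\mathbf D$ is an $L\times N$ matrix. Suppose that the nonzero coefficients occupy $K$ of $M$ disjoint blocks of length $d$. The relevant hypothesis is then the Block RIP of Eldar and Mishali [1]. A Gaussian matrix satisfies it with $O(Kd+K\log(eM/K))$ rows, against order $Kd\log(eN/Kd)$ for the standard RIP. Mixed $l_2/l_1$ minimization succeeds if $\delta_{2K}<\sqrt2-1$ [1]. Wang, Li, Zhang and Wang [2] proved that block orthogonal matching pursuit (Block OMP) [3] succeeds in $K$ steps if $\delta_{K+1}<1/(2\sqrt K+1)$, and the sharp bound $1/\sqrt{K+1}$ was found in [4].

The question behind [2] is whether knowing that coefficients come in clusters leads to better reconstruction. These results answer it only when the possible clusters form a partition. Image patches, graph neighborhoods and gene pathways overlap. For overlapping blocks the Block RIP still holds with the same number of rows, and it still determines the signal [5]. What has been missing is an efficient algorithm. Three approaches have been studied.

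*Projection.* Model-based algorithms [6] project onto the signal model, which is NP-hard for overlapping blocks [7]. Hegde, Indyk and Schmidt [8] replace the projection by two oracles. A head oracle captures a constant fraction of the best possible energy, and a tail oracle leaves at most a constant multiple of the least possible residual. A tail oracle applied to the all-ones vector must produce a set cover, so it needs order $K\log d$ blocks in general unless P = NP [9]. Block RIP of that order can cost $Kd\log d$ rows, which gains nothing over ordinary sparsity when $d$ is a power of $N$. Bah, Kurtz and Schaudt [10] avoid the loss under restrictions on the overlaps, such as bounded treewidth or a bounded number of blocks per coordinate.

*Greedy selection.* The methods of [11, 12] allow arbitrary overlaps. However, they require restricted eigenvalue bounds of order $K\log(1/\varepsilon)$ to reach accuracy $\varepsilon$.

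*Convex penalties.* For the latent group norm [13], a Gaussian measurement bound of order $K(d+\log M)$ for a fixed signal is stated in [14]. An example in Section III shows that such a bound cannot hold for all block sparse signals.

In this paper we prove three results, none of which restricts the overlaps.

1. If $\delta_{2K}\le1/4$, every block $K$-sparse signal is recovered exactly and stably in polynomial time (Theorem 1).
2. If the blocks are accessible only through a head oracle of quality $\alpha$, Block RIP of order $O_\delta(K/\alpha)$ with any constant $\delta<1$ suffices (Theorem 2). Any family of supports can serve as the blocks, so no structured sparsity model needs a tail oracle.
3. For each family of blocks, our number of Gaussian measurements is optimal up to a constant factor among all matrices and all stable decoders (Theorem 3).

To our knowledge, no efficient algorithm was previously known to recover all such signals under Block RIP of order $O(K)$.

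Our iteration follows iterative hard thresholding [15]. We use the linear relaxation of maximum coverage, which is rounded to a tail oracle in [10], and the classical randomized rounding estimate [16]. The greedy version borrows forward and backward steps from [17]. The new point is that rounding is needed only in the proof: the Block RIP extends automatically to fractionally covered sets, so an algorithm can find the signal without finding a small set of blocks that covers it.

Section II gives the definitions and algorithms. Section III contains the analysis, and Section IV concludes.

*Notation:* The vector $\mathbf v_T$ equals $\mathbf v$ on $T$ and zero elsewhere, $\mathbf D_T$ is the column submatrix indexed by $T$, and $\mathbf 1_T$ is an indicator vector. The entrywise product is $\circ$, and $t_+=\max(t,0)$. The letters $C,c$ without subscripts denote positive absolute constants.

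## II. Block sparse signal reconstruction with overlaps

### A. Block sparsity

Let $G_1,\dots,G_M$ be arbitrary sets of size at most $d$ whose union is $\{1,\dots,N\}$. We call them blocks. A vector is block $K$-sparse if it is supported in a union of at most $K$ blocks, and $\Sigma_K$ is the set of such vectors. We assume $1\le K\le M$. Define
$$\|\mathbf g\|_{[n]}=\max\{\|\mathbf g_U\|_2: U\text{ is a union of at most }n\text{ blocks}\},$$
and let $\|\cdot\|_{(n)}$ be the dual norm, a block version of the norm in [18]. Its unit ball is the convex hull of the unit vectors in $\Sigma_n$. We have $\|\mathbf v\|_{[n]}\le\|\mathbf v\|_2\le\|\mathbf v\|_{(n)}$, with equality on $\Sigma_n$.

Given block weights $w_j\ge0$, the *coverage* of coordinate $i$ is
$$c_i=\sum_{j:\,i\in G_j}w_j .$$
The *fractional cover number* $\rho(T)$ is the least total weight $\sum_jw_j$ for which $c_i\ge1$ on $T$. It is monotone and subadditive, and a union of $K$ blocks has $\rho\le K$.

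### B. Block RIP

The Block RIP constant $\delta_n$ is the smallest $\delta$ such that
$$(1-\delta)\|\mathbf u\|_2^2\le\|\mathbf{Du}\|_2^2\le(1+\delta)\|\mathbf u\|_2^2\qquad\text{for all }\mathbf u\in\Sigma_n .$$
For disjoint blocks this is the definition used in [1, 2].

### C. Fractional selection algorithms

Let
$$Q_K=\Big\{\boldsymbol\theta\in[0,1]^N:\ \theta_i\le c_i\text{ for all }i,\text{ for some }w_j\ge0\text{ with }\sum_jw_j\le K\Big\}.$$
This polytope contains the indicator of every union of at most $K$ blocks. For $Q=Q_K$, step 2 below is a linear program in $N+M$ variables.

---

**Algorithm 1 Fractional Block Thresholding**

**input:** $\mathbf D$, $\mathbf y$, a compact set $Q\subseteq[0,1]^N$ (by default $Q_K$)

**initialize:** $\mathbf x^0=\mathbf 0$

**for** $l=0,1,\dots$

1. $\mathbf z^l=\mathbf x^l+\mathbf D^T(\mathbf y-\mathbf{Dx}^l)$
2. $\boldsymbol\theta^l\in\arg\max_{\boldsymbol\theta\in Q}\sum_i\theta_i(z_i^l)^2$
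3. $\mathbf x^{l+1}=\boldsymbol\theta^l\circ\mathbf z^l$

---

When the blocks are too numerous to list, we assume an *$\alpha$-head oracle*, where $0<\alpha\le1$. Given numbers $b_i\ge0$, it returns a block $G$ with $\sum_{i\in G}b_i\ge\alpha\max_j\sum_{i\in G_j}b_i$. For $\alpha=1$ this is the selection step of Block OMP. The following procedure then replaces the linear program. It stores only the blocks of positive weight.

---

**Algorithm 2 Greedy Fractional Selection**

**input:** a vector $\mathbf z$, a threshold $\tau>0$

**initialize:** all $w_j=0$, $a_i=\min(z_i^2/\tau^2,\,4/\alpha)$, $h=\alpha/(16d)$

**repeat**, with the current scores $s(G)=\sum_{i\in G}a_i(1-c_i)_+$:

1. If some block has $w_j>0$ and $s(G_j)<1/2$, decrease $w_j$ by $h$.
2. Otherwise call the oracle with $b_i=a_i(1-c_i)_+$. If the returned block has score greater than $1$, increase its weight by $h$. If not, stop.

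**output:** $T=\{i:c_i\ge1/2\}$

---

## III. Analysis of fractional selection using Block RIP

We first show that the Block RIP controls fractionally covered sets. We then analyze the two selection rules, prove the three theorems, and compare them with the earlier methods.

The first lemma plays the role of Corollary 1 in [2], but applies to vectors that need not be sparse.

**Lemma 1:** For every $\mathbf v\in\mathbb R^N$,
$$\|(\mathbf D^T\mathbf D-\mathbf I)\mathbf v\|_{[n]}\le\delta_{2n}\|\mathbf v\|_{(n)} .$$

*Proof:* Two unit vectors $\mathbf u,\mathbf v\in\Sigma_n$ are supported in a common union $V$ of at most $2n$ blocks. The symmetric matrix $\mathbf D_V^T\mathbf D_V-\mathbf I$ has norm at most $\delta_{2n}$, so $|\mathbf u^T(\mathbf D^T\mathbf D-\mathbf I)\mathbf v|\le\delta_{2n}$. Maximize over $\mathbf u$, and then take convex combinations in $\mathbf v$. ∎

**Lemma 2:** If the weights have total at most $W$, where $W>0$, then for every $n\ge1$ and every $\mathbf g$,
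$$\sum_i\min(1,c_i)\,g_i^2\le\frac{\|\mathbf g\|_{[n]}^2}{1-e^{-n/W}}\le\Big(1+\frac Wn\Big)\|\mathbf g\|_{[n]}^2 .\tag{1}$$

*Proof:* Draw $n$ independent sets, each equal to $G_j$ with probability $w_j/W$ and empty with the remaining probability. Their union $U$ satisfies
$$\Pr(i\in U)=1-(1-c_i/W)^n\ge1-e^{-nc_i/W}\ge(1-e^{-n/W})\min(1,c_i),$$
where the last step uses monotonicity and concavity in $c_i$. Also $\sum_i\Pr(i\in U)g_i^2=\mathbb E\|\mathbf g_U\|_2^2\le\|\mathbf g\|_{[n]}^2$. This proves the first inequality. The second follows from $e^t-1\ge t$. ∎

**Corollary 1:** If $\rho(T)\le W$, then
$$\|\mathbf D_T^T\mathbf D_T-\mathbf I\|_{2\to2}\le\frac{\delta_{2n}}{1-e^{-n/W}} .$$

*Proof:* Put $\lambda=(1-e^{-n/W})^{-1}$. Lemma 2 gives $\|\mathbf g_T\|_2\le\sqrt\lambda\|\mathbf g\|_{[n]}$ for all $\mathbf g$. By duality, $\|\mathbf v\|_{(n)}\le\sqrt\lambda\|\mathbf v\|_2$ for $\mathbf v$ supported in $T$. Combine these two bounds with Lemma 1. ∎

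Thus the isometry extends to $T$ with a constant loss, although covering $T$ by whole blocks may cost a logarithmic factor. The next lemma shows that a fractional mask can do the work of a projection.

**Lemma 3:** Let $\|\cdot\|_*$ be a norm with dual norm $\|\cdot\|_\diamond$. Let $\boldsymbol\theta\in[0,1]^N$ and a set $S$ satisfy
$$\|\mathbf g_S\|_2\le\|\mathbf g\|_*,\qquad\sum_i\theta_ig_i^2\le\lambda\|\mathbf g\|_*^2\qquad\text{for all }\mathbf g.\tag{2}$$
Suppose that $\mathbf x$ is supported in $S$ and that $\sum_i\theta_iz_i^2\ge\|\mathbf z_S\|_2^2-\xi^2$ with $\xi\ge0$. Then
$$\|\boldsymbol\theta\circ\mathbf z-\mathbf x\|_\diamond\le(1+\sqrt\lambda+\lambda)\|\mathbf z-\mathbf x\|_*+\xi .$$

*Proof:* With $\mathbf g=\mathbf z-\mathbf x$, we have
$$\boldsymbol\theta\circ\mathbf z-\mathbf x=\boldsymbol\theta\circ\mathbf g_{S^c}+\mathbf g_S-(\mathbf 1-\boldsymbol\theta)\circ\mathbf z_S .\tag{3}$$
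For every $\mathbf u$, the Cauchy–Schwarz inequality and (2) give
$$|\langle\boldsymbol\theta\circ\mathbf g_{S^c},\mathbf u\rangle|\le\Big(\sum_i\theta_ig_i^2\Big)^{1/2}\Big(\sum_i\theta_iu_i^2\Big)^{1/2}\le\lambda\|\mathbf g\|_*\|\mathbf u\|_* .$$
So the first term of (3) has $\diamond$-norm at most $\lambda\|\mathbf g\|_*$.

By (2) and duality, $\|\mathbf v\|_\diamond\le\|\mathbf v\|_2$ for $\mathbf v$ supported in $S$. The second term therefore contributes at most $\|\mathbf g\|_*$.

Finally, $\mathbf z=\mathbf g$ outside $S$, so the hypothesis on $\boldsymbol\theta$ gives
$$\sum_{i\in S}(1-\theta_i)^2z_i^2\le\sum_{i\in S}(1-\theta_i)z_i^2\le\sum_{i\notin S}\theta_ig_i^2+\xi^2\le\lambda\|\mathbf g\|_*^2+\xi^2 .$$
The third term contributes at most $\sqrt\lambda\|\mathbf g\|_*+\xi$. ∎

We turn to the greedy rule. It leaves little energy in any block, and its output has a small fractional cover however large the signal is.

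**Lemma 4:** Algorithm 2 stops after at most $256Nd/\alpha^2$ updates, and every block $G$ then satisfies
$$\|\mathbf z_{G\setminus T}\|_2^2\le2\tau^2/\alpha .\tag{4}$$
Moreover, let $\Lambda\ge4K/\alpha$ be an integer. If some $\mathbf x\in\Sigma_K$ satisfies $8\|\mathbf z-\mathbf x\|_{[\Lambda]}^2\le\Lambda\tau^2$, then $\rho(T)\le2\Lambda$.

*Proof:* The weights remain nonnegative multiples of $h$. Let $W$ be their total, and put
$$\Phi=\frac12\sum_ia_i(1-c_i)_+^2+\frac34W .$$
The derivative of $\frac12(1-t)_+^2$ is $-(1-t)_+$, which is 1-Lipschitz. Changing the weight of $G$ by $\pm h$ therefore changes $\Phi$ by at most
$$\pm h\Big(\frac34-s(G)\Big)+\frac{h^2}2\cdot\frac{4d}\alpha\le-\frac h4+\frac h8=-\frac h8$$
in either kind of update. Initially $\Phi\le2N/\alpha$, and always $\Phi\ge0$. This bounds the number of updates.

At termination, every block has $s(G)\le1/\alpha$, and every block of positive weight has $s(G)\ge1/2$. Since $1-c_i>1/2$ outside $T$, we get $\sum_{i\in G\setminus T}a_i\le2/\alpha$. None of these $a_i$ equals $4/\alpha$, so each equals $z_i^2/\tau^2$. This proves (4).

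For the last claim we may assume $W>0$. Let $S$ be a union of at most $K$ blocks supporting $\mathbf x$, and let $\mathbf g=\mathbf z-\mathbf x$. Then
$$\frac W2\le\sum_jw_js(G_j)=\sum_ia_ic_i(1-c_i)_+\le\sum_{i\in S}a_i(1-c_i)_++\frac1{\tau^2}\sum_{i\notin S}\min(1,c_i)g_i^2 .$$
The first term on the right is at most $K/\alpha\le\Lambda/4$. By (1) with $n=\Lambda$, the second is at most $(\Lambda+W)/8$. Hence $W\le\Lambda$. Doubling the weights gives a fractional cover of $T$. ∎

The last lemma identifies the quantity that governs the number of measurements. For $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_N)$, put
$$\Gamma_K=\mathbb E\|\mathbf g\|_{[K]}^2,\qquad\Gamma(Q)=\mathbb E\max_{\boldsymbol\theta\in Q}\sum_i\theta_ig_i^2 .$$

**Lemma 5:** We have $\Gamma(Q_K)\le2\Gamma_K$ and $1\le\Gamma_K\le2Kd+4K\ln(eM/K)$. There is a set $\mathcal P$ of unit vectors in $\Sigma_K$, at mutual distances greater than $1/2$, with $\ln|\mathcal P|\ge\Gamma_K/72$.

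*Proof:* The first inequality follows from Lemma 2, and $\Gamma_K\ge\mathbb Eg_1^2=1$. Jensen's inequality gives
$$\mathbb E\max_jX_j\le4\ln\sum_j\mathbb Ee^{X_j/4}.\tag{5}$$
Apply this to the $\binom MK$ variables $\|\mathbf g_U\|_2^2$, using $\mathbb Ee^{g_1^2/4}=\sqrt2$, to obtain the upper bound on $\Gamma_K$.

Take a maximal set $\mathcal P$ with the stated separation, so that $|\mathcal P|\ge2$. Each unit vector of $\Sigma_K$ differs from a point of $\mathcal P$ by a vector of $\Sigma_{2K}$ of norm at most $1/2$. Therefore
$$\|\mathbf g\|_{[K]}\le\max_{\mathbf u\in\mathcal P}|\langle\mathbf g,\mathbf u\rangle|+\tfrac12\|\mathbf g\|_{[2K]} .$$
Since $\|\mathbf g\|_{[2K]}\le\sqrt2\|\mathbf g\|_{[K]}$, it follows that $\|\mathbf g\|_{[K]}^2\le12\max_{\mathcal P}\langle\mathbf g,\mathbf u\rangle^2$. Now (5) gives $\Gamma_K\le48\ln(\sqrt2|\mathcal P|)\le72\ln|\mathcal P|$. ∎

We can now prove the main results. For $\mathbf x\ne\mathbf 0$, let $\mu$ be the smallest magnitude of a nonzero entry of $\mathbf x$.

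**Theorem 1:** Let the blocks be arbitrary, and suppose that $\delta_{2K}\le1/4$. For every $\mathbf y$ and every $\mathbf x\in\Sigma_K$, Algorithm 1 with $Q=Q_K$ satisfies
$$\|\mathbf x^l-\mathbf x\|_2\le0.96^l\|\mathbf x\|_2+96\,\|\mathbf D^T(\mathbf y-\mathbf{Dx})\|_{[K]} .\tag{6}$$
If $\mathbf y=\mathbf{Dx}$ and $0.96^l\|\mathbf x\|_2\le\mu/3$, then $\mathbf x$ is the unique solution of $\mathbf{Du}=\mathbf y$ supported in $\{i:\theta_i^l\ge1/2\}$. For rational $\mathbf D,\mathbf y$ and a given list of blocks, exact recovery takes time polynomial in the input length.

*Proof:* Put $\mathbf e=\mathbf y-\mathbf{Dx}$. Then
$$\mathbf z^l-\mathbf x=(\mathbf I-\mathbf D^T\mathbf D)(\mathbf x^l-\mathbf x)+\mathbf D^T\mathbf e .\tag{7}$$
Let $S$ be a union of at most $K$ blocks supporting $\mathbf x$. By Lemma 2 with $n=W=K$, condition (2) holds for $\boldsymbol\theta^l$ with $\|\cdot\|_*=\|\cdot\|_{[K]}$ and $\lambda=(1-e^{-1})^{-1}$. For this value, $1+\sqrt\lambda+\lambda<3.84$. Since $\mathbf 1_S\in Q_K$, Lemma 3 applies with $\xi=0$. Together with (7) and Lemma 1, it gives
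$$\|\mathbf x^{l+1}-\mathbf x\|_{(K)}\le3.84\,\|\mathbf z^l-\mathbf x\|_{[K]}\le0.96\,\|\mathbf x^l-\mathbf x\|_{(K)}+3.84\,\|\mathbf D^T\mathbf e\|_{[K]} .$$
Since $\|\mathbf x\|_{(K)}=\|\mathbf x\|_2$, iteration proves (6), even with the larger norm $\|\cdot\|_{(K)}$ on the left.

Now let $\mathbf e=\mathbf 0$ and $0.96^l\|\mathbf x\|_2\le\mu/3$. Every entry of $\mathbf x^{l+1}-\mathbf x$ and of $\mathbf z^l-\mathbf x$ has magnitude at most $\mu/3$. On the support of $\mathbf x$ we obtain $\theta_i^l=|x_i^{l+1}|/|z_i^l|\ge1/2$. The set $T=\{i:\theta_i^l\ge1/2\}$ has $\rho(T)\le2K$, so Corollary 1 gives
$$\|\mathbf D_T^T\mathbf D_T-\mathbf I\|_{2\to2}\le\frac{1/4}{1-e^{-1/2}}<1 .$$
Thus $\mathbf D_T$ is injective, which proves uniqueness.

For rational data, the nonzero part of $\mathbf x$ solves a rational system of full column rank. By Cramer's rule, $\ln(\|\mathbf x\|_2/\mu)$ is bounded by a fixed polynomial in the input length. Choose a vertex solution of each linear program. Its bit length is polynomial and independent of the objective, so the bit length of $\mathbf x^l$ grows by a polynomial amount per iteration. ∎

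The bound (6) also covers signals that are only approximately sparse. If $\mathbf y=\mathbf{Dx}'+\mathbf e$ with $\mathbf x'$ arbitrary, Lemma 1 shows that for every $\mathbf x\in\Sigma_K$,
$$\|\mathbf D^T(\mathbf y-\mathbf{Dx})\|_{[K]}\le\tfrac54\|\mathbf x'-\mathbf x\|_{(K)}+\tfrac{\sqrt5}2\|\mathbf e\|_2 .$$

**Theorem 2:** Suppose that the blocks have an $\alpha$-head oracle. Let $0<\delta<1$, put
$$\eta=\frac{1-\delta}4,\qquad\Lambda=\Big\lceil\frac{16K}{\alpha\eta^2}\Big\rceil,\qquad n=\Big\lceil6\Lambda\ln\frac1{2\eta}\Big\rceil,$$
and assume $\delta_{2n}\le\delta$. Let $\mathbf y=\mathbf{Dx}+\mathbf e$ with $\mathbf x\in\Sigma_K$ and $\|\mathbf e\|_2\le\sigma$. Define
$$E_l=(1-\eta)^l\,\frac{\|\mathbf y\|_2+\sigma}{\sqrt{1-\delta}}+\frac{\sqrt2\,\sigma}\eta,\qquad\tau_l=\eta E_l\sqrt{\frac\alpha{2K}} .$$
Replace steps 2 and 3 of Algorithm 1 by $\mathbf x^{l+1}=(\mathbf z^l)_{T^{l+1}}$, where $T^{l+1}$ is the output of Algorithm 2 on $(\mathbf z^l,\tau_l)$. (If $E_0=0$, return $\mathbf 0$.) Then
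$$\|\mathbf x^l-\mathbf x\|_2\le E_l\qquad\text{for all }l.$$
If $\sigma=0$ and $E_l<\mu$, then $\mathbf x$ is the unique solution of $\mathbf{Du}=\mathbf y$ supported in $T^l$. The work per iteration, counted in oracle calls and arithmetic operations, is polynomial in $N$, $L$ and $1/\alpha$, independently of $M$.

*Proof:* By Corollary 1, every set $V'$ with $\rho(V')\le6\Lambda$ satisfies
$$\|\mathbf D_{V'}^T\mathbf D_{V'}-\mathbf I\|_{2\to2}\le\frac{1-4\eta}{1-2\eta}\le1-2\eta .\tag{8}$$
We prove by induction that $\rho(T^l)\le2\Lambda$ and $\|\mathbf x^l-\mathbf x\|_2\le E_l$. For $l=0$, take $T^0=\varnothing$ and use $\sqrt{1-\delta}\,\|\mathbf x\|_2\le\|\mathbf y\|_2+\sigma$.

Assume the claim for $l$, and let $S$ be a union of at most $K$ blocks supporting $\mathbf x$. If $\rho(V)\le3\Lambda$, then (8) applies to $V'=V\cup T^l\cup S$. Hence (7) gives
$$\|(\mathbf z^l-\mathbf x)_V\|_2\le(1-2\eta)E_l+\sqrt2\,\sigma\le E_l .\tag{9}$$
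In particular, $8\|\mathbf z^l-\mathbf x\|_{[\Lambda]}^2\le8E_l^2\le\Lambda\tau_l^2$. Lemma 4 now shows that $T=T^{l+1}$ has $\rho(T)\le2\Lambda$. Summing (4) over the blocks of $S$ gives $\|(\mathbf z^l)_{S\setminus T}\|_2\le\eta E_l$. We have
$$\mathbf x^{l+1}-\mathbf x=(\mathbf z^l-\mathbf x)_{T\cup S}-(\mathbf z^l)_{S\setminus T},$$
so (9) with $V=T\cup S$ yields
$$\|\mathbf x^{l+1}-\mathbf x\|_2\le(1-\eta)E_l+\sqrt2\,\sigma=E_{l+1}.$$
This completes the induction.

If $E_l<\mu$, then $T^l$ contains the support of $\mathbf x$, and (8) gives uniqueness. The bound on the work follows from Lemma 4. ∎

Taking $K=1$, with the allowed supports of a structured sparsity model as the blocks, removes the tail oracle from the framework of [8] for RIP matrices.

The order $K/\alpha$ is necessary for fixed $\delta$. Let $1/\alpha$ be an integer, and split the coordinates into two sets $S,S'$ of size $q=K/\alpha$. One family consists of all singletons and a partition of $S$ into $K$ equal blocks. A second family uses $S'$ in place of $S$. Returning the heaviest singleton is an $\alpha$-head oracle for both. Choose $\mathbf D$ with
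$$\mathbf D^T\mathbf D=\mathbf I-(\mathbf 1_S\mathbf 1_{S'}^T+\mathbf 1_{S'}\mathbf 1_S^T)/q .$$
Then $\delta_r\le\sqrt{r/q}$ for both families and every $r$, while the signals $\mathbf 1_S$ and $-\mathbf 1_{S'}$ have the same measurements. So no algorithm that sees the blocks only through the oracle can succeed at order $\lfloor\delta^2K/\alpha\rfloor$.

**Theorem 3:** Fix any family of blocks and any $K$.

(a) Let $Q\subseteq[0,1]^N$ be compact and contain the indicator of every union of at most $K$ blocks. Let $\mathbf D$ have independent $\mathcal N(0,1/L)$ entries, with $L\ge C\,\Gamma(Q)$. With probability at least $1-2e^{-cL}$, Algorithm 1 satisfies
$$\|\mathbf x^l-\mathbf x\|_2\le2^{-l}\|\mathbf x\|_2+7\|\mathbf y-\mathbf{Dx}\|_2$$
for all $l$, all $\mathbf y$ and all $\mathbf x\in\Sigma_K$. In particular, $O(\Gamma_K)$ rows suffice for $Q=Q_K$.

(b) Let $\mathbf D$ be any $L\times N$ matrix, normalized so that $\|\mathbf{Du}\|_2\le\|\mathbf u\|_2$ on $\Sigma_K$. Suppose that some decoder recovers every $\mathbf x\in\Sigma_K$ from $\mathbf{Dx}+\mathbf e$ with error at most $B\|\mathbf e\|_2$, for all $\mathbf e$. Then
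$$L\ge\frac{\Gamma_K}{72\ln(1+4B)} .$$

*Proof:* (a) Put $\|\mathbf g\|_*=\max_{\boldsymbol\theta\in Q}(\sum_i\theta_ig_i^2)^{1/2}$, so that (2) holds with $\lambda=1$. Let $\mathcal B$ be the unit ball of the dual norm $\|\cdot\|_\diamond$. Since $\|\cdot\|_*\le\|\cdot\|_2$, the set $\mathcal B$ lies in the Euclidean unit ball. For such a set, the matrix deviation inequality [19] states that, with probability at least $1-2e^{-t^2}$,
$$\sup_{\mathbf u\in\mathcal B}\big|\|\mathbf{Du}\|_2-\|\mathbf u\|_2\big|\le\frac C{\sqrt L}\Big(\mathbb E\sup_{\mathbf u\in\mathcal B}|\langle\mathbf g,\mathbf u\rangle|+t\Big).$$
The expectation is at most $\sqrt{\Gamma(Q)}$. Taking $t$ to be a small multiple of $\sqrt L$ makes the right side at most $1/25$. Then $|\|\mathbf{Du}\|_2^2-\|\mathbf u\|_2^2|\le1/12$ on $\mathcal B$.

Polarization with $(\mathbf u\pm\mathbf v)/2\in\mathcal B$ gives $\|(\mathbf D^T\mathbf D-\mathbf I)\mathbf v\|_*\le\frac16\|\mathbf v\|_\diamond$ for all $\mathbf v$. Also $\|\mathbf D^T\mathbf e\|_*\le1.04\|\mathbf e\|_2$. Lemma 3 and (7) now give
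$$\|\mathbf x^{l+1}-\mathbf x\|_\diamond\le\tfrac12\|\mathbf x^l-\mathbf x\|_\diamond+3.12\,\|\mathbf y-\mathbf{Dx}\|_2 .$$
Iterate, using $\|\cdot\|_2\le\|\cdot\|_\diamond$ and $\|\mathbf x\|_\diamond=\|\mathbf x\|_2$. The last assertion follows from Lemma 5.

(b) Apply the decoder to the midpoint of $\mathbf{Dx}$ and $\mathbf{Dx}'$. This shows that $\|\mathbf x-\mathbf x'\|_2\le B\|\mathbf D(\mathbf x-\mathbf x')\|_2$ for $\mathbf x,\mathbf x'\in\Sigma_K$. The image of the set $\mathcal P$ of Lemma 5 is therefore $1/(2B)$-separated in the unit ball of $\mathbb R^L$. Comparing volumes gives $|\mathcal P|\le(1+4B)^L$. ∎

The same quantity determines the optimal error under random noise.

**Corollary 2:** Let $\delta_{2K}\le1/4$ and $\mathbf y=\mathbf{Dx}+\mathbf e$, where $\mathbf x\in\Sigma_K$ and $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Once $0.96^l\|\mathbf x\|_2\le\sigma$, Algorithm 1 has $\mathbb E\|\mathbf x^l-\mathbf x\|_2^2\le C\sigma^2\Gamma_K$. Every estimator has mean squared error at least $c\sigma^2\Gamma_K$ for some $\mathbf x\in\Sigma_K$.

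*Proof:* The variable $\|\mathbf D^T\mathbf e\|_{[K]}$ is the supremum of $\langle\mathbf e,\mathbf{Du}\rangle$ over unit vectors of $\Sigma_K$. The increments of this process have variance at most $\frac54\sigma^2\|\mathbf u-\mathbf u'\|_2^2$. By the Sudakov–Fernique inequality, the squared mean of the supremum is at most $\frac54\sigma^2\Gamma_K$. By the Gaussian Poincaré inequality, its variance is at most $\frac54\sigma^2$. Now use (6).

For the lower bound, take the signals $t\mathcal P$ with $t^2=\sigma^2\ln|\mathcal P|/10$. They are $t/2$-separated, and the Kullback–Leibler divergences between their observations are at most $\frac14\ln|\mathcal P|$. Fano's inequality, or Pinsker's inequality if $|\mathcal P|=2$, shows that every test errs with probability at least an absolute constant. The risk is thus at least $ct^2$, and Lemma 5 finishes the proof. ∎

Theorem 3(a) can also apply when no head oracle is known. Let the blocks be all $k\times k$ submatrices of a $p\times p$ array, with $K=1$. The head problem then contains the bipartite densest subgraph problem (compare [20]). Take
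$$Q=\Big\{\boldsymbol\Theta\in[0,1]^{p\times p}:\ \sum_{i,j}\Theta_{ij}\le k^2,\ \ \|\boldsymbol\Theta\|_{\rm nuclear}\le k\Big\}.$$
A $p\times p$ matrix with independent centered entries and bounded fourth moments has expected spectral norm $O(\sqrt p)$ [21]. Applying this to $(g_{ij}^2-1)$ gives $\Gamma(Q)\le k^2+Ck\sqrt p$. For $k\ge\sqrt p$, the optimal order of $k^2$ measurements therefore suffices. Step 2 is a semidefinite program, and by Lemma 3, solving it within additive error $\xi^2$ adds at most $2\xi$ to the final error.

We finish by showing why the two standard methods for disjoint blocks do not give these results. First, the $K$-step guarantee of [2] fails with overlaps, however small the isometry constant is.

**Proposition 1:** For all $K\ge1$, $d\ge2$ and $0<\delta<1$, there are blocks of size at most $d$, a matrix with $\delta_n\le\delta$ for every $n$, and a signal in $\Sigma_K$ on which Block OMP needs $Kd$ steps.

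*Proof:* Use coordinates $(k,i,b)$ with $1\le k\le K$, $1\le i\le d$ and $b\in\{0,1\}$. The long blocks are $\{(k,i,0):1\le i\le d\}$, and the short blocks are $\{(k,i,0),(k,i,1)\}$. Let $\mathbf D^T\mathbf D$ be the direct sum of the matrices $\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}$ over the short blocks. Put $x_{k,i,0}=t^i$ with $t=\delta/2$, and $x_{k,i,1}=0$.

Suppose that only short blocks have been selected. The residual correlations vanish on them and equal $(t^i,\delta t^i)$ on the other short blocks. If $i$ is the first unselected index for a given $k$, the corresponding long block has energy at most $t^{2i}/(1-t^2)<(1+\delta^2)t^{2i}$. So a short block is selected again, until all $Kd$ have been used. ∎

Second, consider the latent group norm, which is the least value of $\sum_j\|\mathbf v^j\|_2$ over decompositions $\mathbf u=\sum_j\mathbf v^j$ with $\mathbf v^j$ supported in $G_j$. For the blocks $\{1,j\}$, $2\le j\le N$, it equals $(u_1^2+(\sum_{j\ge2}|u_j|)^2)^{1/2}$. At $\mathbf x=(1,0,\dots,0)^T$, its derivative in direction $\mathbf v$ is $v_1$. Minimizing it recovers $\mathbf x$ only if $v_1=0$ throughout the kernel of $\mathbf D$. For a Gaussian matrix with $L<N$, this has probability zero.

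No other choice of convex penalty restores a Block RIP guarantee. Our example uses sparsity in levels, for which dependence of $l_1$ guarantees on the number of levels appears in [22, 23].

**Proposition 2:** For all $0<\delta<1$ and all integers $K,A\ge1$, there is a family of blocks with the following property. For every convex $f:\mathbb R^N\to\mathbb R$, there are a matrix with $\delta_{AK}\le\delta$ and a signal $\mathbf x\in\Sigma_K$ that is not the unique minimizer of $f(\mathbf u)$ subject to $\mathbf{Du}=\mathbf{Dx}$.

*Proof:* Take an integer $P\ge(A+1)/\delta$. Use coordinates $(k,j,p)$ with $1\le k\le K$, $0\le j\le P^2$ and $1\le p\le P$. A block fixes $k$ and chooses one $p$ for each $j$.

Given a permutation $\pi$ of $\{0,\dots,P^2\}$ and a map $\phi:\{0,\dots,P^2\}\to\{1,\dots,P\}$, form the vector with entry $\pi(j)$ at each $(k,j,\phi(j))$ and zeros elsewhere. These vectors form a finite set $\mathcal X\subseteq\Sigma_K$. Let $\mathbf x$ maximize $f$ on $\mathcal X$, and relabel the indices $j$ so that its permutation is the identity.

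Modify $\mathbf x$ at random as follows. With probability $1/(2P^2j)$, for $j=1,\dots,P^2$, exchange the values $\pi(0)$ and $\pi(j)$. With the remaining probability keep $\pi$. Independently, choose $\phi(0)$ uniformly. The result lies in $\mathcal X$ and has mean $\mathbf x+\mathbf v$, where the nonzero entries of $\mathbf v$ are
$$v_{k,0,p}=\frac1{2P},\qquad v_{k,j,\phi(j)}=-\frac1{2P^2}\quad(j\ge1).$$
By convexity, $f(\mathbf x+\mathbf v)\le f(\mathbf x)$.

Let $\mathbf D$ have orthonormal rows spanning $\mathbf v^\perp$. Then $\mathbf{Dv}=\mathbf 0$ and $\|\mathbf{Du}\|_2^2=\|\mathbf u\|_2^2-\langle\mathbf u,\mathbf v\rangle^2/\|\mathbf v\|_2^2$. We have $\|\mathbf v\|_2^2\ge K/(4P)$, while every union $U$ of at most $AK$ blocks has $\|\mathbf v_U\|_2^2\le(A+1)K/(4P^2)$. Hence $\delta_{AK}\le(A+1)/P\le\delta$. ∎

## IV. Conclusion

For arbitrary overlapping blocks, Block RIP of order $2K$ with constant $1/4$ suffices for exact and stable reconstruction in polynomial time. The resulting number of measurements and the risk under Gaussian noise are optimal up to constants for every family of blocks. For implicitly given families, approximate selection of a single block is the only oracle required. Fractional selection achieves this even though projection is NP-hard, Block OMP may need $Kd$ steps, and no fixed convex penalty has a comparable Block RIP guarantee.

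We have not optimized the constant $1/4$. The proofs use the fact that blocks are sets of coordinates, and they do not cover sums of arbitrary subspaces.

## References

[1] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," arXiv:0807.4581.

[2] J. Wang, G. Li, H. Zhang and X. Wang, "Analysis of Block OMP using Block RIP," arXiv:1104.1071.

[3] Y. C. Eldar, P. Kuppinger and H. Bölcskei, "Compressed sensing of block-sparse signals: Uncertainty relations and efficient recovery," arXiv:0906.3173.

[4] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai and X. Tang, "Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit," arXiv:1605.02894.

[5] T. Blumensath and M. E. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, 2009.

[6] R. Baraniuk, V. Cevher, M. Duarte and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2010.

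[7] L. Baldassarre, N. Bhan, V. Cevher, A. Kyrillidis and S. Satpathi, "Group-sparse model selection: Hardness and relaxations," arXiv:1303.3207.

[8] C. Hegde, P. Indyk and L. Schmidt, "Approximation algorithms for model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2015.

[9] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *STOC*, 2001.

[10] B. Bah, J. Kurtz and O. Schaudt, "Discrete optimization methods for group model selection in compressed sensing," arXiv:1904.01542.

[11] J. Huang, T. Zhang and D. Metaxas, "Learning with structured sparsity," *J. Mach. Learn. Res.*, 2011.

[12] P. Jain, N. Rao and I. Dhillon, "Structured sparse regression via greedy hard thresholding," *NIPS*, 2016.

[13] L. Jacob, G. Obozinski and J.-P. Vert, "Group lasso with overlap and graph lasso," *ICML*, 2009.

[14] N. Rao, B. Recht and R. Nowak, "Tight measurement bounds for exact recovery of structured sparse signals," arXiv:1106.4355.

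[15] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

[16] M. Goemans and D. Williamson, "New 3/4-approximation algorithms for the maximum satisfiability problem," *SIAM J. Discrete Math.*, 1994.

[17] T. Zhang, "Adaptive forward-backward greedy algorithm for learning sparse representations," *IEEE Trans. Inf. Theory*, 2011.

[18] A. Argyriou, R. Foygel and N. Srebro, "Sparse prediction with the k-support norm," *NIPS*, 2012.

[19] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," *Geometric Aspects of Functional Analysis*, 2017.

[20] S. Foucart, R. Gribonval, L. Jacques and H. Rauhut, "Jointly low-rank and bisparse recovery: Questions and partial answers," *Anal. Appl.*, 2020.

[21] R. Latała, "Some estimates of norms of random matrices," *Proc. Amer. Math. Soc.*, 2005.

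[22] A. Bastounis and A. C. Hansen, "On the absence of uniform recovery in many real-world applications of compressed sensing and the restricted isometry property and nullspace property in levels," *SIAM J. Imaging Sci.*, 2017.

[23] Y. Traonmilin and R. Gribonval, "Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all," *Appl. Comput. Harmon. Anal.*, 2018.
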